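# On the existence of controller forms for hyperbolic MIMO systems with nonlinear boundary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This contribution asks when uncoupled transport equations with constant speeds, connected to a nonlinear ODE at the unactuated boundary, have a classic hyperbolic controller form. All results are local, at an equilibrium where the ODE has a controllable linearisation and the reflection matrix has full row rank. Any smooth transformation of the space of bounded profiles is admitted.

Necessary and sufficient conditions on the boundary system are obtained for all analytic systems with two inputs. They are also obtained for any number of inputs if the input speeds are distinct and the reflection matrix is triangular.

A rigidity theorem holds for distinct speeds, at least two inputs, at least one reflected wave and a generic linearisation. Such a system is not equivalent to any linear one, even by a homeomorphism, unless its ODE is linear up to an injection of boundary values. For two inputs, under additional assumptions on controllability and transport times, the systems with a controller form are shown to live on three types of Lie groups. Two strings carrying an oscillator serve as an example.

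## I. Introduction

In finite dimensions, the theorem of Jakubczyk and Respondek [2] decides which nonlinear systems have a controller form (see [3] for non-affine inputs). For linear hyperbolic SISO systems, such forms go back to [4], and boundary dynamics were included in [5]. The resulting hyperbolic controller form (HCF) is a transport line that feeds an integrator chain. The construction carries over to SISO systems with a flat nonlinear boundary ODE [6].

For MIMO systems, Ecklebe and Woittennek [1] distinguish a classic HCF from generalised forms that contain derivatives, predictions or delays of the input. They compute a generalised form for linear systems, point out the drawback of its delays, and announce an extension to nonlinear boundary systems. Whether another choice of state gives a classic form is asked in [7] for a linear beam.

Nonlinear boundary ODEs can be stabilised by prediction [8], [9], and transport equations with Volterra nonlinearities are linearised in [10]. We are not aware, however, of a counterpart of [2] for hyperbolic MIMO systems. The difficulty is that the transformation may be an arbitrary nonlinear functional of the profiles, so the failure of one flat output proves nothing.

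The goal of this contribution is such a counterpart for the class of [1], with nonlinear boundary dynamics and reflection. Under the standing assumptions of Section II-B, we prove the following local results.

- For distinct input speeds and triangular reflection, a classic HCF exists if and only if the boundary system has a certain cascade form (Theorem 5).
- For distinct speeds and generic reflection, two families of vector fields must commute. For a generic linearisation, this forces the ODE to be linear up to injection (Theorem 6).
- For analytic systems with two inputs, existence is characterised for all speeds and all reflections (Theorem 7). A classification by Lie groups follows in a nondegenerate case (Theorem 8).

Thus feedback linearisability of the ODE, which is the exact condition for one input, is far from sufficient for several. For three or more inputs with generic reflection, only necessary conditions are obtained.

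Section II introduces the system class and a benchmark, and Section III defines the forms. Section IV contains the results, which Section V applies to the benchmark.

## II. Preliminaries

### A. Notation

Smooth means $C^\infty$. All maps are considered near the origin, and *small* refers to a neighbourhood that may be shrunk finitely often. The restriction of a signal to a time window is identified with its translates. The flow of a vector field $V$ is $e^{tV}$, a star denotes the pullback, and $\operatorname{ad}_VW=[V,W]$.

A *chain solution* is a curve $(y,\dot y,\dots,y^{(\nu-1)})$ with scalar $y\in W^{\nu,\infty}$. An ODE $\dot\xi=f(\xi,v)$ is *feedback linearisable* if a diffeomorphism $(\xi,v)\mapsto(\zeta(\xi),\bar v(\xi,v))$ fixing the origin turns it into chains $y_i^{(\nu_i)}=\bar v_i$. Lengths $\nu_i=0$ are allowed.

### B. System class

For $z\in(0,1)$, consider

$$
\begin{aligned}
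&\dot\xi=f(\xi,v),\qquad w=h(\xi,v),\\
&a_i\,\partial_tx_i^-=\partial_zx_i^-,\qquad b_j\,\partial_tx_j^+=-\partial_zx_j^+,\\
&v(t)=x^-(0,t),\qquad x^+(0,t)=w(t),\\
&x^-(1,t)=q(x^+(1,t))+u(t).
\end{aligned}\tag{1}
$$

Here $\xi\in\mathbb R^n$, $x^-\in\mathbb R^m$ and $x^+\in\mathbb R^p$, and the transport times $a_i,b_j$ are positive. Profiles and inputs belong to $L^\infty$. The maps $f,h,q$ are smooth and vanish at the origin. Let $F,B$ and $C,Q_0$ be the partial derivatives of $f$ and $h$ there. As in [1], we assume that $(F,B)$ is controllable and that $\operatorname{rank}Q_0=p$.

If $p<m$, we add $m-p$ components to $h$ so that $Q_0$ becomes invertible. They are assigned $b_j=0$ and do not enter the state. The channels are ordered by

$$
0<a_1\le\dots\le a_m,\qquad 0\le b_1\le\dots\le b_m .
$$

The first line of (1) is the *boundary system*. Either $v$ or $w$ can serve as its input. Two of its solutions $P=(\xi,v,w)$ with the same $\xi(s)$ can be *glued*, by using one before $s$ and the other after $s$.

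Integration along the characteristics identifies the state of (1) with

$$
X_t=\big(\xi(t),\ (v_i|_{[t,t+a_i]})_i,\ (w_j|_{[t-b_j,t]})_j\big).\tag{2}
$$

Since $u$ is free, the small state trajectories on a compact interval are exactly the curves (2) generated by small solutions $P$. To obtain $P$ from a trajectory, continue $v$ forwards and $w$ backwards by zero. In particular, $q$ plays no role.

### C. Benchmark system

The benchmark of [1] consists of two strings of lengths $l_1\le l_2$ with unit wave speed. They are joined at a point mass and actuated at their outer ends. We suspend the mass $M$ from the junction by a spring with an analytic force law $K$, where $K(0)=0$ and $K'(0)>0$.

Let $\xi_1$ and $\xi_2$ be the positions of the junction and the mass. With the incoming and outgoing Riemann invariants $v_i$ and $w_i$, one obtains

$$
\begin{aligned}
&2\dot\xi_1=v_1+v_2-K,\qquad \dot\xi_2=\xi_3,\qquad M\dot\xi_3=K,\\
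&w_1=v_2-K,\qquad w_2=v_1-K,
\end{aligned}\tag{3}
$$

where $K=K(\xi_1-\xi_2)$ and $a_i=b_i=l_i$. This ODE is feedback linearisable for every $K$, with flat output $(\xi_2,v_1-v_2)$. The SISO theory thus suggests that a classic HCF always exists. Section V shows that this is false.

## III. A nonlinear hyperbolic controller form

### A. Definition

An HCF consists of finitely many subsystems

$$
y_i^{(\nu_i)}(t)=\eta_i^{\mathrm P}(0,t),\qquad
\partial_t\eta_i^{\mathrm P}=\partial_\tau\eta_i^{\mathrm P},\qquad
\eta_i^{\mathrm P}(\hat\tau_i,t)=\bar u_i(t)\tag{4}
$$

with $\nu_i\ge0$ and $\hat\tau_i>0$. Its state is

$$
Y_t=(y_i|_{[t,t+\hat\tau_i]})_i\in\prod\nolimits_iW^{\nu_i,\infty}(0,\hat\tau_i).
$$

In a classic form, $\bar u(t)$ and $u(t)$ are related by an invertible static feedback. Such a feedback does not change the set of state trajectories, which leads to the following definition.

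**Definition.** System (1) *has a classic HCF* if there is a smooth local diffeomorphism $\Theta$ from its state space to that of some system (4), with $\Theta(0)=0$ and the following property. For every $T>0$, both $\Theta$ and $\Theta^{-1}$ map small state trajectories on $[0,T]$ to state trajectories.

The necessity proofs use nothing else. In each construction below, $\bar u(t)$ is a smooth function of the state, of finitely many point values of the profiles, and of $u(t)$, and the relation can be solved for $u(t)$. Point values also occur in the linear form of [1].

### B. Cascade form of the boundary system

Identify $\zeta=(\zeta_0,\dots,\zeta_{\nu-1})$ with the polynomial $\zeta(\theta)=\sum_k\zeta_k\theta^k/k!$. The *prolongation* of a smooth scalar function $\phi(\theta,c)$ is the map $\operatorname{pr}\phi$ with components

$$
\phi^{[k]}(\zeta)=\frac{\mathrm d^k}{\mathrm d\theta^k}\,\phi(\theta,\zeta(\theta))\Big|_{\theta=0},\qquad 0\le k<\nu .
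$$

For example, $\phi^{[0]}=\phi$ and $\phi^{[1]}=\partial_\theta\phi+\zeta_1\partial_c\phi$, both evaluated at $(0,\zeta_0)$.

A *Leibniz matrix* is a lower triangular matrix with $N_{kj}=\binom kjN_{k-j,0}$. It represents multiplication by a polynomial modulo $\theta^\nu$. Hence products and inverses of Leibniz matrices are Leibniz matrices.

**Lemma 1.**

a) A smooth map $\gamma:\mathbb R^\nu\to\mathbb R^\nu$ is a prolongation if and only if its Jacobian is everywhere a Leibniz matrix. In that case $\gamma=\operatorname{pr}\phi$ for $\phi=\sum_k\gamma_k(c,0,\dots,0)\theta^k/k!$.

b) If a matrix function $N(t)$ on a compact interval maps all chain solutions to chain solutions, then every $N(t)$ is a Leibniz matrix.

c) Let $\dot\zeta_k=\zeta_{k+1}+\phi_t^{[k]}(\zeta)$ for $k\le\nu-2$. Let $\Psi_t(\theta,c)$ and its derivatives in $(\theta,c)$ be Lipschitz in $t$, with $\partial_c\Psi_t\ne0$. Then $\tilde\zeta=\operatorname{pr}\Psi_t(\zeta)$ satisfies equations of the same type, where

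$$
\tilde\phi_t(\theta,\Psi_t)=(\partial_t-\partial_\theta+\phi_t\,\partial_c)\Psi_t .
$$

*Proof.* a) Applied to $\phi(\theta,\zeta(\theta))$, the derivative $\partial_{\zeta_j}$ equals $(\theta^j/j!)\,\partial_{\zeta_0}$. This gives necessity. Conversely, $\gamma-\operatorname{pr}\phi$ has a Leibniz Jacobian and vanishes on the $\zeta_0$-axis. Its components then vanish by induction on $k$.

b) Testing with polynomials shows that $N$ is Lipschitz and that, for $k\le\nu-2$,

$$
N_{k,\nu-1}=0,\qquad N_{k+1,j}=\dot N_{kj}+N_{k,j-1},
$$

where $N_{k,-1}=0$. Descending induction on $j$ gives $N_{kj}=0$ for $j>k$. Thus $N$ acts as $y\mapsto N_{00}y$, and the Leibniz rule applies.

c) The equations state that $(\partial_t-\partial_\theta)\zeta(\theta)=\phi_t(\theta,\zeta(\theta))$ modulo $\theta^{\nu-1}$. Apply $\partial_t-\partial_\theta$ to $\tilde\zeta(\theta)=\Psi_t(\theta,\zeta(\theta))+O(\theta^\nu)$. ∎

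An ODE with ordered inputs $v_1,\dots,v_m$ has a *cascade form* if there are coordinates $\zeta^i\in\mathbb R^{\nu_i}$, $i=1,\dots,m$, centred at the origin, in which

$$
\begin{aligned}
\dot\zeta^i_k&=\zeta^i_{k+1}+\phi_i^{[k]}(\zeta^i;\sigma_i),&&0\le k\le\nu_i-2,\\
\dot\zeta^i_{\nu_i-1}&=\kappa_i(\zeta^i,v_i,\sigma_i),&&\partial_{v_i}\kappa_i(0)\ne0 .
\end{aligned}\tag{5}
$$

Here $\sigma_i=(\zeta^l,v_l)_{l>i}$ enters $\phi_i$ as a parameter. Blocks with $\nu_i=0$ are empty.

This property can be tested block by block. Let $B_1$ be the first column of $B$. Then $\nu_1$ must be the dimension of the controllable subspace of $(F,B_1)$. Put $f_0=f(\cdot,0)$ and

$$
\mathcal D_k=\operatorname{span}\{\operatorname{ad}_{f_0}^j\partial_{v_1}f(\cdot,0):j<k\}.
$$

For $\nu_1\ge1$, (5) requires $\mathcal D_{\nu_1}$ and $\mathcal D_{\nu_1-1}$ to be involutive. Let $\bar\xi$ be a complete set of first integrals of the former, and let $\psi$ be any further independent first integral of the latter.

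If a cascade form exists, one may take the Lie derivatives $\zeta_k^1=L_{f_0}^k\psi$ as coordinates. To see this, solve $(L_{f_0}-\partial_\theta+\phi_1\partial_c)\Psi=0$ at $v=0$ for $\Psi(\theta,c;\bar\xi)$ with $\Psi|_{\theta=0}=\psi$, and apply Lemma 1c. One then checks the first block in these coordinates by Lemma 1a and continues with the $\bar\xi$-system.

### C. Separated systems

An ODE $\dot\xi=g(\xi,\mu_1,\mu_2)$ with two groups of inputs is *separated* if

$$
\begin{aligned}
&g=g_0(\xi)+g_1(\xi,\mu_1)+g_2(\xi,\mu_2),\qquad g_1(\cdot,0)=g_2(\cdot,0)=0,\\
&[\operatorname{ad}_{g_0}^ig_1(\cdot,\mu_1),\ \operatorname{ad}_{g_0}^jg_2(\cdot,\mu_2)]=0\quad\text{for all }i,j\ge0\text{ and all }\mu_1,\mu_2 .
\end{aligned}\tag{6}
$$

These are the mixed ones among the commutation conditions for linearisation without feedback, which go back to [13]. We write $V^r=(e^{rg_0})^*V$, so that $\partial_rV^r=[g_0,V^r]$.

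## IV. Existence of the controller form

We first remove the transport time that all channels share. Triangular and generic reflections are then treated in turn, and the results are combined for two inputs.

### A. Removing the common transport time

Let $T_0=a_1+b_1$. The information shared by $X_{s-a_1}$ and $X_{s+b_1}$ is the *overlap state*

$$
Z_s=(\xi(s),\omega_s),\qquad
\omega_s=\big((v_i|_{[s,s+a_i-a_1]})_i,\ (w_j|_{[s-b_j+b_1,s]})_j\big).
$$

The overlap state of (4), for two times at distance $T_0$, is written $(\eta,\bar Y)$. Here $\eta$ collects the integrator states of the subsystems with $\hat\tau_i=T_0$. The part $\bar Y$ is the state of the subsystems with $\hat\tau_i>T_0$, each shortened by $T_0$.

**Lemma 2.** If (1) has a classic HCF, then $\Theta$ induces a local diffeomorphism $Z\mapsto(\eta,\bar Y)$ which matches the small trajectories of the two overlap states. Along each such trajectory, its derivative matches the solutions of the linearised systems.

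*Proof.* On either side, a trajectory is smoothly parametrised by its initial state and its boundary input. That input can be read off linearly from finitely many states. Hence $\Theta$ induces a local diffeomorphism of the parameter spaces, and $\mathrm d\Theta$ matches the linearised trajectories.

Write $Z_s=\pi_0(X_{s-a_1})=\pi_1(X_{s+b_1})$. The maps $\pi_0,\pi_1$ are smooth. They have smooth right inverses $\iota_0,\iota_1$, obtained by continuing the signals by zero. By gluing, $X$ can be steered to $X'$ in time $T_0$ if and only if $\pi_0X=\pi_1X'$.

The same holds for (4), with linear restriction maps $\rho_0,\rho_1$. On both sides, small states are connected by small trajectories. Therefore

$$
\pi_0X=\pi_1X'\iff\rho_0\Theta X=\rho_1\Theta X'.
$$

It follows that $\Theta'=\rho_1\Theta\iota_1$ satisfies $\Theta'\pi_0=\rho_0\Theta$ and $\Theta'\pi_1=\rho_1\Theta$. The same construction for $\Theta^{-1}$ gives a smooth inverse of $\Theta'$. Projecting trajectories and their variations proves the remaining claims. ∎

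**Theorem 3.** Suppose that all $a_i$ coincide and all $b_j$ coincide, as is the case for $m=1$. Then (1) has a classic HCF if and only if $\dot\xi=f(\xi,v)$ is feedback linearisable.

*Proof.* Here $Z=\xi$. By Lemma 2, $\bar Y$ is absent and $\eta$ is a system of coordinates. In these coordinates the ODE consists of integrator chains driven by a smooth function $\kappa(\eta,v)$. Since the linearised trajectories correspond as well, $\partial_v\kappa(0)$ is surjective. Hence $\kappa$ can be completed to an invertible feedback.

Conversely, $X_t$ is equivalent to $P|_{[t-b_1,t+a_1]}$, and thus to the linearising outputs on that window. ∎

The sufficiency part is the construction of [5], [6].

### B. Triangular reflection

The next lemma splits off the fastest channel.

**Lemma 4.** Let $m\ge2$ and $a_1<a_2$. Put $J=\{j:b_j>b_1\}$ and assume $(Q_0)_{j1}=0$ for $j\in J$. Then (1) has a classic HCF if and only if there are coordinates $(\zeta,\bar\xi)$ such that, with $\sigma=(\bar\xi,v_2,\dots,v_m)$:

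1. $\dot{\bar\xi}=\bar f(\sigma)$, and $h_j=\bar h_j(\sigma)$ for $j\in J$.
2. The system (1) formed from $\bar f$ and $\bar h$, with the times $a_i-a_1$ ($i\ge2$) and $b_j-b_1$ ($j\in J$), has a classic HCF.
3. $\zeta$ obeys a block of the form (5) with input $v_1$ and parameter $\sigma$.

*Proof.* Steps 1–3 show necessity.

*Step 1: the directions reached by $v_1$.* Let $\nu=\dim\eta$ and $\mathcal D(Z)=\ker\mathrm d\bar Y(Z)$, so that $\dim\mathcal D=\nu$. Let $\varepsilon_0$ be smaller than all positive window lengths in $\omega$ and $\bar Y$, and let $0<\varepsilon\le\varepsilon_0$.

Along a small trajectory, let $\mathcal R_\varepsilon$ be the space of variations $\delta Z_s$ that can be reached from $\delta Z_{s-\varepsilon}=0$. By Lemma 2, it consists of the variations for which $\delta\eta$ is arbitrary and $\delta\bar Y$ is supported in the last $\varepsilon$ of each window. In the coordinates $(\eta,\bar Y)$ it is therefore a fixed closed subspace, and

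$$
\bigcap\nolimits_\varepsilon\mathcal R_\varepsilon=\mathcal D .
$$

For elements of $\mathcal R_\varepsilon$, the variation $\delta\omega$ is also supported in the last $\varepsilon$ of each window. Hence $\delta\omega=0$ on $\mathcal D$.

Reading off the new parts of $\delta v_2,\dots,\delta v_m$ defines a surjective operator $\mathcal R_\varepsilon\to L^\infty(0,\varepsilon)^{m-1}$, which depends continuously on $Z_s$. Its kernel $\mathcal N_\varepsilon$ is closed and contains $\mathcal D$. This kernel is the range of

$$
\delta v_1|_{[s-\varepsilon,s]}\ \longmapsto\ \big(\delta\xi(s),\ \delta w_J|_{[s-\varepsilon,s]}\big).\tag{7}
$$

At the zero trajectory, (7) is compact, because there is no feedthrough from $v_1$ to $w_J$. A compact operator with closed range has finite rank. On the other hand, Volterra convolution with a nonzero analytic kernel is injective. Thus $C_je^{Ft}B_1\equiv0$ for $j\in J$.

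At the origin, $\mathcal N_\varepsilon$ is therefore the controllable subspace of $(F,B_1)$. This space does not depend on $\varepsilon$, so it equals $\mathcal D(0)$.

The kernel dimension of a surjective Fredholm operator is locally constant. Hence $\mathcal N_{\varepsilon_0}=\mathcal D$ along all small trajectories. Since $\mathcal D\subset\mathcal N_\varepsilon\subset\mathcal N_{\varepsilon_0}$, we obtain

$$
\mathcal N_\varepsilon=\mathcal D\qquad\text{for }0<\varepsilon\le\varepsilon_0.\tag{8}
$$

*Step 2: the quotient system.* By (8), $\delta v_1$ never affects $\delta w_J$. Moreover, $\mathcal D(Z_s)\subset\mathbb R^n$ is the space that the linearised ODE reaches through $\delta v_1$ on $[s-\varepsilon,s]$.

Using (8) for $\varepsilon$ and $2\varepsilon$ shows that the linearised flow maps $\mathcal D(Z_s)$ into $\mathcal D(Z_{s+\varepsilon})$, and hence onto it. So $\mathcal D(Z_s)$ is determined by $P|_{[s-\varepsilon,s]}$ and also by $P|_{[s,s+\varepsilon]}$. By gluing, it depends on $\xi(s)$ only.

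Thus $\mathcal D$ is a distribution on $\mathbb R^n$. It is integrable, being tangent to the level sets of $\bar Y$. Taking constant inputs shows that it is invariant under each $f(\cdot,v)$ and contains $\partial_{v_1}f$. In the identity

$$
\partial_\xi h_J\,\delta\xi+\partial_{v_1}h_J\,\delta v_1=0,
$$

$\delta\xi$ is continuous while $\delta v_1$ may jump. Hence $\partial_{v_1}h_J=0$ and $\partial_\xi h_J\,\mathcal D=0$. First integrals $\bar\xi$ of $\mathcal D$ therefore satisfy condition 1.

The submersions $(\bar\xi,\omega)$ and $\bar Y$ have the same fibres, so they differ by a local diffeomorphism. Now $(\bar\xi,\omega)$ is the state of the system in condition 2, and each small trajectory of that system lifts to one of $Z$. This proves condition 2.

*Step 3: the first block.* Let $\nu\ge1$, and complete $\bar\xi$ to coordinates by $\zeta=\eta(\xi,0)$. Variations with $\delta\bar Y=0$ are driven by the scalar $\delta v_1$. Hence $\eta$ consists of a single chain, and $B_1\ne0$.

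Suppose two solutions, with overlap states $Z$ and $Z'$, agree on an interval. There they have the same variational equation for $\delta\zeta$. By Lemma 2,

$$
\partial_\zeta\eta(Z'_t)\,\partial_\zeta\eta(Z_t)^{-1}
$$

maps chain solutions to chain solutions. By Lemma 1b it is a Leibniz matrix, also at the ends of the interval.

Take solutions with $Z_s=(\xi,\omega)$ and $Z_s=(\xi,0)$. Compare each of them with the solution glued from the past of the first and the future of the second. Since $\partial_\zeta\eta(\xi,0)$ is the identity, $\partial_\zeta\eta(\xi,\omega)$ is a Leibniz matrix.

Lemma 1a, applied to the inverse map, gives $\zeta=\operatorname{pr}\Psi(\eta)$ with $\Psi$ depending smoothly on $(\bar\xi,\omega)$. For constant $v_2,\dots,v_m$, the pair $(\bar\xi(t),\omega_t)$ is a smooth function of $t$ and $\sigma(0)$. Lemma 1c, applied to the chain $\eta$ at $t=0$, yields the first line of (5). The second line follows from $B_1\neq0$.

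*Step 4: sufficiency.* If $\nu=0$, put $\bar u_1=v_1$. Otherwise, replace $\phi$ by its Taylor polynomial of degree $\nu-2$ in $\theta$ (by zero if $\nu=1$). This leaves (5) unchanged and ensures $\phi(\theta,0;0)=0$.

Let $d=a_2-a_1$. Multiply $\phi$ by a cutoff in $\theta$ that equals one near $0$ and vanishes for $|\theta|\ge d/2$. Define $\Psi_t(\theta,c)=\gamma(t+d)$, where

$$
\frac{\mathrm d\gamma}{\mathrm dr}=\phi\big(\theta+t-r,\gamma;\sigma(r)\big),\qquad\gamma(t)=c.\tag{9}
$$

This is a nonlinear variant of Artstein's reduction [11]. It uses $\sigma$ only on $[t,t+d]$, so $\Psi_t$ is a smooth function of $(\bar\xi(t),\omega_t)$.

For small $\theta$, the right-hand side of (9) vanishes near $r=t+d$. Varying $t$ with $\theta+t$ fixed therefore gives

$$
(\partial_t-\partial_\theta+\phi\,\partial_c)\Psi_t=0.\tag{10}
$$

By Lemma 1c, $\eta=\operatorname{pr}\Psi_t(\zeta)$ is a chain solution. Since $\partial_c\Psi_t>0$, the map $\zeta\mapsto\eta$ is invertible. The input $\bar u_1=\dot\eta_{\nu-1}$ of this chain equals $\partial_c\Psi_t(0,\zeta_0)\,\kappa$ plus further terms. By (10), these terms are smooth functions of $Z_t$ and $v_2(t),\dots,v_m(t)$. The relation can thus be solved for $v_1(t)$.

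Together with condition 2, this gives a local diffeomorphism between the trajectories of $Z$ and those of $(\eta,\bar Y)$, inputs included, on an interval of length $T_0$. It is compatible with time shifts. A trajectory of the first kind on $[t-b_1,t+a_1]$ is equivalent to $X_t$. A trajectory of the second kind is a state of (4), with every transport time increased by $T_0$. ∎

**Theorem 5.** Let $a_1<\dots<a_m$, and let $(Q_0)_{ji}=0$ whenever $b_j>b_i$. Then (1) has a classic HCF if and only if $\dot\xi=f(\xi,v)$ has a cascade form in which $h_j$ depends only on $\sigma_i$ whenever $b_j>b_i$. In that case there is an HCF with the chain lengths $\nu_i$ of (5) and with $\hat\tau_i=a_i+b_i$.

*Proof.* For $m=1$, the form (5) is triangular, and its existence is equivalent to feedback linearisability. So Theorem 3 applies. For $m\ge2$, apply Lemma 4. The system in its condition 2 satisfies the standing assumptions and the present hypotheses, with $m-1$ inputs. The claim follows by induction. ∎

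The case $p=0$ covers nonlinear ODEs with distinct input delays.

### C. Generic reflection

Now let $m\ge2$ and $p\ge1$, and assume:

**(G)** The $a_i$ are distinct, the positive $b_j$ are distinct, and the lower left minors of $Q_0$ of orders $1,\dots,p$ are nonzero.

These minors and the times $T_i=a_i+b_{m+1-i}$ are known from the study of minimal control times [12]. Fix an index $1\le k\le\min(p,m-1)$ with

$$
a_k+b_{m-k}<\min\nolimits_iT_i .
$$

If $i_*$ minimises $T_i$, then $k=i_*$ or $k=i_*-1$ is such an index. By (G), the signals

$$
\mu_1=(w_{m-k+1},\dots,w_m),\qquad\mu_2=(v_{k+1},\dots,v_m)
$$

can serve as inputs of the boundary system. It then reads

$$
\dot\xi=g(\xi,\mu_1,\mu_2).\tag{11}
$$

Let $A,G_1,G_2$ be the partial derivatives of $g$ at the origin.

The next theorem needs much less than an HCF. Call (1) *topologically linearisable* if the definition in Section III-A holds for a homeomorphism $\Theta$ and an arbitrary linear system in place of (4). A linear system here means a linear space of curves in a normed space, for each $T$.

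**Theorem 6.** Assume (G), and let (1) be topologically linearisable.

a) System (11) is separated.

b) Suppose that $(A,G_1)$ and $(A,G_2)$ are controllable. Then the $\xi$-space carries a local Lie group structure with identity $0$, for which the fields $g_1(\cdot,\mu_1)$ are right-invariant, the fields $g_2(\cdot,\mu_2)$ are left-invariant, and $g_0$ generates automorphisms.

c) Suppose further that the eigenvalues of $A$, listed with multiplicity, satisfy $\lambda_i+\lambda_j\ne\lambda_l$ for all $i\ne j$ and all $l$. Then there are coordinates in which

$$
\dot\zeta=A\zeta+\beta_1(\mu_1)+\beta_2(\mu_2).\tag{12}
$$

*Proof.* a) Choose $0<\varepsilon<a_{k+1}-a_k$ such that $T=a_k+b_{m-k}+\varepsilon<\min_iT_i$. The state $X_0$ prescribes $v_i$ on $[0,a_i]$, and $X_T$ prescribes $w_j$ on $[T-b_j,T]$.

Consider a time in $[0,T]$ that exceeds exactly $i$ of the $a_l$. There, $v_{i+1},\dots,v_m$ are prescribed. So are the last $i$ components of $w$, because $T-b_{m+1-i}<a_i$ for $i\ge1$. The choice of $T$ also gives $i\le p$. By (G), these $m$ signals form a full set of inputs of the boundary system. On $I=[a_k,a_k+\varepsilon]$, the prescribed signals are exactly $\mu_1$ and $\mu_2$.

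For small signals $\mu_1,\mu_2$ on $I$, define three solutions.

- $P$ has the inputs $(0,0)$ on $I$ and an arbitrary small $\xi(a_k)$.
- $P'$ equals $P$ before $I$, has the inputs $(\mu_1,0)$ on $I$, and has the same $v$ as $P$ after $I$.
- $P''$ equals $P$ after $I$, has the inputs $(0,\mu_2)$ on $I$, and has the same $w$ as $P$ before $I$.

Then $X_0'=X_0$ and $X_T''=X_T$. By linearity of the target system,

$$
X'''_t=\Theta^{-1}\big(\Theta X'_t+\Theta X''_t-\Theta X_t\big)
$$

is a small trajectory from $X_0''$ to $X_T'$. Let $P'''$ generate it.

On $[0,a_k]$, the solutions $P'''$ and $P''$ share their initial value and all prescribed signals, so they coincide. Integrating backwards from $T$ shows in the same way that $P'''=P'$ on $[a_k+\varepsilon,T]$. On $I$, the inputs of $P'''$ are $(\mu_1,\mu_2)$. The flow $\Phi$ of (11) over $I$ therefore satisfies

$$
\Phi(\mu_1,\mu_2)=\Phi(\mu_1,0)\circ\Phi(0,0)^{-1}\circ\Phi(0,\mu_2).
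$$

Put $g_0=g(\cdot,0,0)$ and $\hat\Phi=e^{-\varepsilon g_0}\circ\Phi$. Then $\hat\Phi$ is the flow of $(g-g_0)^r$ over $r\in[0,\varepsilon]$, and

$$
\hat\Phi(\mu_1,\mu_2)=\hat\Phi(\mu_1,0)\circ\hat\Phi(0,\mu_2).\tag{13}
$$

Apply simultaneous constant pulses at $r=0$ and differentiate (13) with respect to their length. This gives the first line of (6).

Next apply a pulse of $\mu_1$ at $r$ and a pulse of $\mu_2$ at $r'>r$. The left side of (13) is then the same product in the opposite order, so the two factors commute. Differentiating with respect to both pulse lengths gives $[g_1^r,g_2^{r'}]=0$. Differentiating in $r$ and $r'$ and letting both tend to zero gives the second line of (6).

b) Let $\mathfrak g_l$ be the real span of all fields $\operatorname{ad}_{g_0}^ig_l(\cdot,\mu_l)$. By controllability, each $\mathfrak g_l$ contains a frame near the origin. A field that commutes with a frame is determined by its value at the origin. Hence the centraliser of $\mathfrak g_2$ is a Lie algebra of dimension at most $n$. It contains $\mathfrak g_1$ and so equals $\mathfrak g_1$. The same holds with the indices exchanged.

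By Lie's fundamental theorems, $\mathfrak g_1$ consists of the right-invariant fields of a local group, and its centraliser $\mathfrak g_2$ of the left-invariant ones. The field $g_0$ vanishes at the identity and normalises $\mathfrak g_1$, so it generates automorphisms.

c) Under evaluation at the origin, the derivation $\operatorname{ad}_{g_0}$ of $\mathfrak g_1$ becomes $-A$. The bracket $\Lambda^2\mathfrak g_1\to\mathfrak g_1$ thus intertwines two operators with disjoint spectra, and must vanish. So $\mathfrak g_1=\mathfrak g_2$ consists of the constant fields in suitable coordinates. Since $[g_0,\partial_{\zeta_i}]$ is constant for each $i$, the field $g_0$ is linear. ∎

The hypotheses on minors, controllability and eigenvalues hold for an open and dense set of linearisations $(F,B,C,Q_0)$. For these, a nonlinearity can enter the ODE only as in (12). The systems in part b) are two-sided versions of the linear systems on Lie groups of [15].

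Part a) extends a finite-dimensional phenomenon. There, topological linearisability is already almost as restrictive as smooth feedback linearisability [14]. With different transport times, it imposes conditions that feedback linearisable ODEs generally violate.

### D. Systems with two inputs

Let $m=2$. Then (G) means $a_1<a_2$, $b_1<b_2$ and $(Q_0)_{21}\ne0$. In this case

$$
\mu_1=w_2,\qquad\mu_2=v_2,\qquad T_1=a_1+b_2,\qquad T_2=a_2+b_1 .
$$

If (11) is separated, put $\Delta=b_2-b_1$ and define the *aligned system*

$$
\dot{\tilde\xi}=g_0(\tilde\xi)+g_1(\tilde\xi,\mu_1)+g_2^\Delta(\tilde\xi,\tilde\mu_2).\tag{14}
$$

**Theorem 7.** Let $m=2$, and let $f$ and $h$ be analytic. Then (1) has a classic HCF if and only if the applicable condition below holds.

| Case | Configuration | Condition |
|---|---|---|
| 1 | $a_1=a_2$, $b_1=b_2$ | The ODE is feedback linearisable. |
| 2 | $a_1<a_2$, $b_1=b_2$ | The ODE with inputs $(v_1,v_2)$ has a cascade form. |
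| 3 | $a_1=a_2$, $b_1<b_2$ | The ODE with inputs $(w_1,w_2)$ has a cascade form. |
| 4 | $a_1<a_2$, $b_1<b_2$, $(Q_0)_{21}=0$ | As in case 2, with $h_2$ depending only on $(\zeta^2,v_2)$. |
| 5 | (G), $T_1=T_2$ | (11) is separated and (14) is feedback linearisable. |
| 6 | (G), $T_1\ne T_2$ | (11) is separated and (14) has a cascade form, the input with the smaller $T_l$ coming first. |

*Proof.* Case 1 is Theorem 3, and cases 2 and 4 follow from Theorem 5.

In case 3 we may assume $b_1>0$. Indeed, for $0<\theta<a_1$, the state $X_t$ is equivalent to the state at time $t+\theta$ of the system with times $a_i-\theta$ and $b_j+\theta$. Time reversal now exchanges $(v,a)$ with $(w,b)$ and preserves the trajectories of (4). It also preserves the form (5), by the substitutions $\zeta_k\to(-1)^k\zeta_k$ and $\phi(\theta,c)\to-\phi(-\theta,c)$. So case 3 reduces to case 2.

In cases 5 and 6, separation is necessary by Theorem 6a. Assume it. The state $X_t$ is equivalent to

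$$
\big(\xi(t-b_1),\ \mu_1|_{[t-b_2,t+a_1]},\ \mu_2|_{[t-b_1,t+a_2]}\big).
$$

Let $s=t-b_2$, and let $\Phi_s$ be the flow of $g_0+g_1(\cdot,\mu_1(\cdot))$ from $s$ to $s+\Delta$.

By analyticity, (6) gives $[g_1,g_2^r]=0$ for $0\le r\le\Delta$. Hence $W_r=g_2^{s+\Delta-r}$ satisfies $\partial_rW_r+[g_0+g_1,W_r]=0$. This implies $\Phi_s^*g_2=g_2^\Delta$ for every signal $\mu_1$. Differentiation now shows that

$$
\tilde\xi(s)=\Phi_s^{-1}\big(\xi(s+\Delta)\big)
$$

solves (14) with the inputs $\mu_1(s)$ and $\tilde\mu_2(s)=\mu_2(s+\Delta)$. Consequently

$$
X_t\longmapsto\big(\tilde\xi(s),\ \mu_1|_{[s,s+T_1]},\ \tilde\mu_2|_{[s,s+T_2]}\big)
$$

is a local diffeomorphism which matches the trajectories of (1) with those of (14) under the input delays $T_1,T_2$.

The latter is a system (1) with $p=0$. Its linearisation $(A,[G_1,e^{-\Delta A}G_2])$ is controllable, since $(A,[G_1,G_2])$ is. Theorems 3 and 5 complete the proof. ∎

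When each input controls the ODE on its own, case 6 can be solved explicitly.

**Theorem 8.** In case 6 of Theorem 7, let $(A,G_1)$ and $(A,G_2)$ be controllable, and let $T_l$ be the smaller of $T_1,T_2$. Then (1) has a classic HCF if and only if all of the following hold.

1. $g=g_0+g_1+g_2$ has the group structure of Theorem 6b.
2. $g_l=\kappa(\mu_l)\,e$ for a scalar function $\kappa$ and one invariant field $e$.
3. The group is locally one of the following:
   - the translation group $\mathbb R^n$;
   - the group of translations and dilations of $\mathbb R^{n-1}$;
   - $\mathrm{SL}_2(\mathbb R)$, with $e$ and $[g_0,e]$ spanning a subalgebra.

All three types occur. If $A$ is invertible, only the first is possible.

*Proof.* By Theorem 6 we may assume condition 1, which implies separation.

*Reduction to one input.* Write (14) as $g_0+V+W$, where $V$ belongs to input $l$. By controllability, a cascade form must have $\nu_1=n$. Its existence thus implies that $g_0+V$ is feedback linearisable.

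Conversely, let $g_0+V$ be feedback linearisable, and use coordinates $\zeta$ in which it is an integrator chain. For a fixed value of the other input, we have $\partial_rW^r=[g_0+V,W^r]$. The first $n-1$ components of this identity say that $t\mapsto W^{-t}(\zeta(t))$ is a chain solution along every solution $\zeta$ of $g_0+V$. Differentiating with respect to the solution and using Lemma 1b and 1a shows that $W$ is a prolongation. So (14) has a cascade form.

The systems $g_0+V$ and $g_0+g_l$ are equal or conjugate by $e^{\Delta g_0}$. Hence an HCF exists if and only if $g_0+g_l$ is feedback linearisable. This requires the vectors $g_l(0,\mu_l)$ to lie on a line, which is condition 2.

Put $D=\operatorname{ad}_{g_0}$ and $\mathfrak g=\mathfrak g_l$. By [2], linearisability then means that all distributions $\operatorname{span}\{e,De,\dots,D^ke\}$ are involutive. For invariant fields, this says that the corresponding subspaces of $\mathfrak g$ are subalgebras.

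*Classification.* The case $n=1$ is abelian, so let $n\ge2$. The subalgebra $\mathfrak h=\operatorname{span}\{e,\dots,D^{n-2}e\}$ has codimension one. Since $e$ is cyclic for $D$, it contains no nonzero $D$-invariant subspace.

Let $\mathfrak i$ be the largest ideal of $\mathfrak g$ contained in $\mathfrak h$. By Lie's theorem on subalgebras of codimension one (see [16]), $\mathfrak g/\mathfrak i$ is $\mathbb R$, $\mathfrak{sl}_2(\mathbb R)$ or the non-abelian algebra of dimension two.

In the first case, the $D$-invariant subspace $[\mathfrak g,\mathfrak g]$ lies in $\mathfrak i$. So $\mathfrak g$ is abelian.

In the second case, the radical lies in $\mathfrak i$ and is $D$-invariant, so $\mathfrak g$ is semisimple. Then $D$ is inner and preserves $\mathfrak i$. Hence $\mathfrak i=0$.

In the third case, there is a linear form $\chi\ne0$ with

$$
R(x,y):=[x,y]-\chi(x)y+\chi(y)x\in\mathfrak i ,
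$$

and $\chi(x)$ is an eigenvalue of $\operatorname{ad}_x$. The continuous function $t\mapsto\chi(e^{tD}x)$ takes values in the spectrum of $\operatorname{ad}_x$, so it is constant. The values of $R$ therefore span a $D$-invariant subspace of $\mathfrak i$, and $R=0$. This is the algebra of translations and dilations.

Conversely, in the translation algebra and in the algebra of translations and dilations, every subspace is a subalgebra. For $\mathfrak{sl}_2(\mathbb R)$, only the stated condition on the two-dimensional subspace remains. In both non-abelian types $D$ is singular, because $\chi D=0$ or $D$ is inner.

*Occurrence.* Any $g$ arises from (1) by taking $f=g$ and $h=(v_2,v_1)$. It therefore suffices to give a derivation with a suitable cyclic vector $e$, which is then used for both inputs.

For translations, take any controllable pair. For translations and dilations, every linear map into $\ker\chi$ is a derivation, so take a nilpotent shift that starts at some $e\notin\ker\chi$. For $\mathrm{SL}_2(\mathbb R)$, take

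$$
\dot\xi=E^{\mathsf T}\xi-\xi E^{\mathsf T}+\mu_1E\xi+\mu_2\,\xi E,\qquad E=\begin{pmatrix}0&1\\0&0\end{pmatrix},
$$

near the identity matrix. ∎

## V. Analysis of the benchmark system

For $l_1=l_2$, Theorem 3 gives a classic HCF of (3) for every spring law. Its chain lengths are $3$ and $0$, and both transport times are $2l_1$.

For $l_1<l_2$, assumption (G) holds with $T_1=T_2=l_1+l_2$. System (11) reads

$$
2\dot\xi_1=\mu_1+\mu_2,\qquad\dot\xi_2=\xi_3,\qquad M\dot\xi_3=K(\xi_1-\xi_2).
$$

Both input fields are multiples of $\partial_{\xi_1}$, and

$$
[\partial_{\xi_1},\operatorname{ad}_{g_0}\partial_{\xi_1}]=-\frac{K''(\xi_1-\xi_2)}{M}\,\partial_{\xi_3}.
$$

Separation therefore requires $K''\equiv0$ near the origin. If this holds, (11) is separated and (14) is linear and controllable, so case 5 of Theorem 7 applies.

Hence, for strings of different lengths, the benchmark has a classic HCF if and only if the spring is linear. For any other spring it is not even topologically linearisable, however small the difference in length.

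## VI. Concluding remarks

The local existence of a classic HCF has been reduced to finite-dimensional conditions for equal speeds, for triangular reflection with distinct input speeds, and for all analytic systems with two inputs. Whenever these conditions hold, the transformation is obtained by integrating ODEs.

The results also bear on the nonlinear extension announced in [1]. For distinct speeds and a generic linearisation, no choice of flat output or state gives a classic form unless the boundary dynamics are of the type (12). In that setting, generalised forms cannot be avoided.

Sufficient conditions for three or more inputs with generic reflection remain open, as do the other configurations with three or more inputs outside Theorems 3 and 5. In-domain couplings and forms with input derivatives or predictions have not been treated.
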